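# Private Rademacher Observations and Carleman Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rademacher observations (rados) are sums of label-signed examples over secret random subsets. Nock (2015) makes $n$ rados $\varepsilon$-differentially private by adding noise of size $n/\varepsilon$ to each, and interprets the noise as a regularizer. We determine how far additive, data-independent noise can improve on this. Under pure privacy, the optimal size is $\Theta(1/\varepsilon+\sqrt{n/\varepsilon})$ in every dimension $d$. Under $(\varepsilon,\delta)$-privacy, *infinitely many* rados can be released with noise $O(1/\varepsilon+\sqrt{d\log(1/\delta)/\varepsilon})$ per coordinate. For tiny budgets, this is the noise that a single rado needs. The cost of a large $n$ moves to the tails of the noise. For fixed $d,\varepsilon,\delta$, and up to constant factors, its $L^k$ norms can be bounded by a nondecreasing sequence $(a_k)$ if and only if the Carleman sum $\sum_{k\le\log n}1/a_k$ is bounded. The optimal scale is therefore $\log n$ for bounded noise, $\sqrt{\log n}$ for sub-Gaussian noise and $\log\log n$ for sub-exponential noise. Finally, the least regularization weight that privacy induces on $m$ examples is $\Theta((\log n)/m)$, against $(n\log n)/m$ for the original mechanism.

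## 1 Introduction

A linear classifier can be trained without showing the examples to the learner. Nock, Patrini and Friedman (2015) proved that the logistic loss over examples is equivalent to an exponential loss over subset sums, called *rados*. Nock (2015) extended the equivalence to other losses and to regularization, and applied it to differential privacy (DP). His mechanism adds independent Laplace noise of scale proportional to $n/\varepsilon$ to each of $n$ rados. This noise acts on the loss like a regularizer. Since rados can be much longer than examples, very small budgets become usable.

Two questions are left open. The experiments use only $n=100$ rados, partly to keep the noise small, although the equivalence involves exponentially many. Must the noise grow with $n$? And how much regularization does privacy really force?

We answer both for all mechanisms of the same form, which add to the rados a noise sequence drawn without looking at the data or the subsets. We call such a sequence a *mask*. Its terms may be arbitrarily dependent.

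Our first contribution settles pure DP. The order $n/\varepsilon$ is optimal for independent noise, but the optimum over all masks is $1/\varepsilon+\sqrt{n/\varepsilon}$. The optimal mask shares one shift among all rados, an idea used for counting queries by Lebeda (2024).

Our second contribution is a mask for approximate DP whose size does not depend on $n$ or $m$. The Gaussian mechanism needs noise growing as $\sqrt n$ (Dwork and Roth, 2014). When the secret mixing weights are Gaussian instead of binary, $n^{1/4}$ suffices (Sheffet, 2015; Lev et al., 2025, following Blocki et al., 2012). Perturbing the examples first allows any number of rados, but each then carries noise growing as $\sqrt m$ (Nock et al., 2015). We instead draw a secret noise *distribution* whose cumulants of every order are random. Randomizing second moments is familiar from Sheffet's Wishart mechanism, and protecting a function with a Gaussian process is due to Hall et al. (2013). The difficulty here is that infinitely many random cumulants must belong to a nonnegative density.

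Third, we prove matching lower bounds. Privacy forces the empirical characteristic function of the noise to nearly vanish at high frequencies, which light tails forbid. The proof adapts a method of Bang (1953) for quasi-analytic functions, as developed by Nazarov, Sodin and Volberg (2004). A separate argument shows that the factor $\sqrt d$ in our construction is necessary up to logarithms.

Our fourth contribution applies these results to regularization. The induced penalty can be made to vanish exactly when $n=2^{o(m)}$.

§2 defines masks and treats pure DP. §3 and §4 give the construction and the lower bounds for approximate DP. §5 turns to regularization and §6 concludes. The proofs are gathered in an appendix.

## 2 Masks and pure differential privacy

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/8$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

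A sample consists of $m$ edge vectors $v_i=y_ix_i$ in the unit $\ell_1$ ball $\mathcal B$ of $\mathbb R^d$. This is the setting of Nock (2015, §5) with diameter $2$, so his Laplace scale is $2n/\varepsilon$. For $n\in\mathbb N\cup\{\infty\}$, the rados are
$$\boldsymbol\pi_j=\sum_{i=1}^m b_{ji}v_i,\qquad j\le n,$$
where the $b_{ji}\in\{0,1\}$ are independent fair bits that are not released.

**Definition 1.** Let $Z=(z_j)_{j\le n}$ be a random sequence in $\mathbb R^d$, independent of the bits, whose law does not depend on the sample. It is an *$(\varepsilon,\delta)$-mask* if $(\boldsymbol\pi_j+z_j)_j$ is $(\varepsilon,\delta)$-DP under replacement of one example.

Equivalently, for all $v,v'\in\mathcal B$ and all measurable sets $\mathcal O$,
$$\Pr[(z_j+b_jv)_j\in\mathcal O]\le e^\varepsilon\Pr[(z_j+b_jv')_j\in\mathcal O]+\delta, \tag{1}$$
where the $b_j$ are fresh fair bits. Necessity follows by setting the other edge vectors to zero. Sufficiency holds because those vectors contribute an independent summand. In particular, being a mask does not depend on $m$.

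We measure a mask by its coordinate-wise moments,
$$N_k(Z)=\max_{l\le d}\Big(\frac1n\sum_{j\le n}\mathbb E|z_{jl}|^k\Big)^{1/k}.$$
For $n=\infty$, we take the supremum over finite prefixes, each of which is itself a mask.

**Lemma 2.** Every $(\varepsilon,\delta)$-mask has $N_1(Z)\ge c/(\varepsilon+\delta)$. If $\delta=0$ and the $z_j$ are independent, then $N_1(Z)\ge cn/\varepsilon$.

(Proved in A.1.) Under pure DP, improving on the Laplace mask therefore requires dependence.

**Theorem 3.** Let $n<\infty$ and $\sigma^2=n/(2\varepsilon)$. Set $z_j=u+w_j$, where the coordinates of $u$ are Laplace with scale $2/\varepsilon$, those of the $w_j$ have density $1/(\pi\sigma\cosh(x/\sigma))$, and all are independent. Then $Z$ is an $(\varepsilon,0)$-mask with
$$N_2(Z)^2=\frac8{\varepsilon^2}+\frac{\pi^2n}{8\varepsilon}.$$
Conversely, every $(\varepsilon,0)$-mask has $N_2(Z)^2\ge c(1/\varepsilon^2+n/\varepsilon)$.

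(Proved in A.2.) At the values $n=100$ and $\varepsilon=10^{-4}$ of Nock's experiments, this divides the standard deviation of the noise on each rado by more than $99$, with the same privacy guarantee.

## 3 Protecting rados with random cumulants

Adding an example $v$ adds $v^\top\zeta/2+F_v(\zeta)$ to the cumulant generating function of a rado, where
$$F_v(\zeta)=\log\cosh(v^\top\zeta/2)=\sum_{k\ge2}f_k\,(v^\top\zeta)^k .$$
The product formula $\cosh(x/2)=\prod_{j\text{ odd}}(1+x^2/(j\pi)^2)$, over $j\ge1$, gives $f_k=0$ for odd $k$, and
$$|f_k|\ge\frac{2}{k\pi^{k}}\ \text{ for even }k,\qquad \sum_k|f_k|=-\log\cos\tfrac12<\tfrac12 . \tag{2}$$
So all the coefficients together have bounded sensitivity. We hide them by adding a random power series to the cumulant generating function of the noise. This requires a very smooth base density, which we obtain from a product in the manner of Ingham (1934).

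**Lemma 4.** Let $K\in\mathbb N\cup\{\infty\}$, and let $0<a_1\le a_2\le\cdots$ be reals with $\sum_{k\le K}1/a_k\le1$. There is a smooth positive probability density $p_0$ on $\mathbb R$ with
$$|p_0^{(j)}|\le p_0\ \text{ for all }j,\qquad \int|x|^kp_0(x)\,dx\le(Ca_k)^k\ \text{ for all }k\le K.$$

(Proved in A.3.) Given $\sigma>0$, put $p(x)=\prod_{l\le d}\sigma^{-1}p_0(x_l/\sigma)$ and $D=-\nabla$. Let $\Delta=\{\zeta\in\mathbb C^d:\|\zeta\|_\infty\le4/\sigma\}$. Let $\mathcal A$ be the Banach algebra of power series $H=\sum_\alpha h_\alpha\zeta^\alpha$ with real coefficients that converge absolutely on $\Delta$. For $H\in\mathcal A$, define
$$H(D)p=\sum_\alpha h_\alpha D^\alpha p .$$
The series converges because $|D^\alpha p|\le\sigma^{-|\alpha|}p$. The function $e^G(D)p$ is a Gram–Charlier series that adds $G$ to the cumulant generating function of $p$. Such series usually take negative values, but a Lipschitz condition prevents this here.

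**Lemma 5.** There is an absolute constant $c_1>0$ with the following property. Suppose that $G\in\mathcal A$ has $G(0)=0$ and is $c_1\sigma$-Lipschitz on $\Delta$ for the Euclidean norm. Then $e^G(D)p$ is a probability density, and each of its coordinate marginals is at most twice that of $p$.

(Proved in A.4.) For a tensor $T$ of order $k$, let $\|T\|$ be the supremum of $|\langle T,x_1\otimes\dots\otimes x_k\rangle|$ over complex Euclidean unit vectors. For $\delta>0$, set
$$\lambda=\log\frac1\delta,\qquad \kappa=\frac1\varepsilon+\sqrt{\frac{d\lambda}\varepsilon},\qquad K=\Big\lceil\log\frac{8nd}\delta\Big\rceil,$$
with $K=\infty$ when $n=\infty$. Below, $C_0$ and $C_1$ are large absolute constants.

> **Algorithm 1** (random cumulant mask)
>
> **Input:** rados $(\boldsymbol\pi_j)_{j\le n}$; budget $(\varepsilon,\delta)$; sequence $(a_k)$.
>
> **Step 1:** Set $\sigma=C_0\sqrt{d\lambda/\varepsilon}$ and $\tau=4\sqrt\lambda/\varepsilon$. Build $p$ from Lemma 4.
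>
> **Step 2:** Draw $u\in\mathbb R^d$ with independent Laplace coordinates of scale $2/\varepsilon$. For each $k\ge2$, draw $T_k\in(\mathbb R^d)^{\otimes k}$ with independent $\mathcal N(0,\tau^2)$ entries. Set $G(\zeta)=\sum_{k\ge2}\langle T_k,\zeta^{\otimes k}\rangle$.
>
> **Step 3:** If $\|T_k\|\le9^k\tau\sqrt{d+2\lambda}$ for all $k$, draw the $w_j$ independently from $e^G(D)p$. Otherwise set every $w_j=0$.
>
> **Step 4:** Set $z_j=u+w_j$. If $n<\infty$, clip every coordinate to $[-C_1\kappa a_K,\,C_1\kappa a_K]$.
>
> **Return** $(\boldsymbol\pi_j+z_j)_{j\le n}$.

**Theorem 6.** Let $\delta>0$ and $n\le\infty$. Let $(a_k)$ be positive and nondecreasing, with $\sum_{k\le K}1/a_k\le1$. Then Algorithm 1 defines an $(\varepsilon,\delta)$-mask with
$$N_k(Z)\le C\kappa\,a_k\qquad\text{for all }k\ge1 .$$

(Proved in A.5.) With $a_k=2k^2$, an infinite stream of rados is protected by noise with $N_2(Z)=O(\kappa)$. When $\delta\le\varepsilon\le1/(d\lambda)$, this is $O(1/\varepsilon)$, which Lemma 2 shows to be necessary even for one rado. The protected stream also remains informative.

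**Corollary 7.** Let $n=\infty$. With probability at least $1-\delta$, the output of Algorithm 1 yields estimates of $\frac1m\sum_i(\theta^\top v_i)^k$ with error at most
$$(C\|\theta\|_2)^k\,\frac{\lambda\sqrt d}{\varepsilon m},$$
simultaneously for all $\theta\in\mathbb R^d$ and all $k\in\{1,2,4,6,\dots\}$.

(Proved in A.6.) The logistic, square, ReLU and unhinged losses of Nock (2015) are each a linear function of the margin plus a continuous even function. By Weierstrass's theorem, all four are then recovered uniformly over any bounded set of classifiers, with error tending to $0$ as $\varepsilon m\to\infty$ for fixed $d,\delta$.

## 4 Lower bounds for approximate differential privacy

The condition on $(a_k)$ in Theorem 6 is necessary, already at the weak privacy level $(1,1/8)$.

**Theorem 8.** Every $(\varepsilon,\delta)$-mask for $n\le\infty$ rados satisfies
$$\sum_{1\le k\le\log n}\frac1{N_k(Z)}\le C .$$
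For finite $n$, it also satisfies $\mathbb E\max_j\|z_j\|_\infty\ge c\log n$.

(Proved in A.7.) For $n=\infty$, the noise must thus violate Carleman's condition from the moment problem. For $n\ge8d/\delta$ we have $K\le3\lfloor\log n\rfloor$, so the sums in Theorems 6 and 8 agree within a factor $3$. The two theorems then characterize the achievable moment bounds up to a factor $O(\kappa)$, which depends on neither $n$ nor $k$.

**Corollary 9.** Let $\delta>0$, $n<\infty$ and $\beta\in(0,\infty]$. The infimum of $\sup_k k^{-1/\beta}N_k(Z)$ over all $(\varepsilon,\delta)$-masks lies between
$$c\sum_{k\le\log n}k^{-1/\beta}\qquad\text{and}\qquad C\kappa\sum_{k\le K}k^{-1/\beta}.$$

The lower bound is immediate from Theorem 8. The upper bound is Theorem 6 with $a_k=k^{1/\beta}\sum_{q\le K}q^{-1/\beta}$. Table 1 collects the resulting rates.

| Privacy | Measure of the noise | Optimal order | Ref |
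|---|---|---|---|
| pure | root mean square, independent terms | $n$ | Lem. 2 |
| pure | root mean square | $\sqrt n$ | Thm 3 |
| approximate | uniform bound ($\beta=\infty$) | $\log n$ | Cor. 9 |
| approximate | sub-Gaussian scale ($\beta=2$) | $\sqrt{\log n}$ | Cor. 9 |
| approximate | sub-exponential scale ($\beta=1$) | $\log\log n$ | Cor. 9 |
| approximate | any $\beta<1$, or root mean square | $1$ | Cor. 9 |

*Table 1: Least noise protecting $n$ rados, for fixed $d,\varepsilon,\delta$. The first row is attained by Nock's mask.*

The dependence on the dimension is also needed.

**Theorem 10.** For every $(\varepsilon,\delta)$-mask with $n=\infty$ and every even $k$ with $2\le k\le d$,
$$N_k(Z)\ge c\,k^{-2}\,d^{\frac12-\frac1{2k}} .$$

(Proved in A.8.) Take $k$ of order $\log d$. For fixed $\varepsilon,\delta$, the factor $\kappa=O(\sqrt d)$ in Theorem 6 then cannot be replaced by $o(\sqrt d/\log^4d)$.

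## 5 Regularized losses and the cost of privacy

Let $\ell^{\log}(\theta)=\frac1m\sum_i\log(1+e^{-\theta^\top v_i})$. Let $\ell^{\exp}(\theta)=\frac1n\sum_je^{-\theta^\top\boldsymbol\pi_j}$, and let $\ell^{\exp}_Z$ be the same loss over protected rados. The noise can be read as a regularizer in two ways. First, for every outcome,
$$\Big|\tfrac1m\log\ell_Z^{\exp}(\theta)-\tfrac1m\log\ell^{\exp}(\theta)\Big|\le\omega(Z)\|\theta\|_1,\qquad \omega(Z)=\tfrac1m\max_j\|z_j\|_\infty .$$
This is the lasso weight in the surrogate bound of Nock (2015, §5), stated there for the complete set of rados. Second, independence gives the exact identity
$$\log2+\tfrac1m\log\mathbb E\,\ell_Z^{\exp}(\theta)=\ell^{\log}(\theta)+\tfrac1m\Omega_Z(\theta),\qquad \Omega_Z(\theta)=\log\tfrac1n\textstyle\sum_j\mathbb Ee^{-\theta^\top z_j}.$$
For the Laplace mask, $\mathbb E\,\omega(Z)$ has order $n\log(2nd)/(\varepsilon m)$, and $\Omega_Z(\theta)=\infty$ once $\|\theta\|_\infty\ge\varepsilon/(2n)$.

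**Theorem 11.** Let $\delta>0$ and $n<\infty$. Some $(\varepsilon,\delta)$-mask satisfies, for every outcome and every $\theta$,
$$\omega(Z)\le C\kappa K/m,\qquad |\Omega_Z(\theta)|\le C\kappa K\|\theta\|_1 .$$
Every $(\varepsilon,\delta)$-mask satisfies, for every $\theta\ne0$,
$$\mathbb E\,\omega(Z)\ge\frac{c\log n}m,\qquad \max\{\Omega_Z(\theta),\Omega_Z(-\theta)\}\ge e^{-C/\|\theta\|_\infty}\log n-2 .$$

(Proved in A.9.) For fixed $d,\varepsilon,\delta$ and $\theta\neq0$, both readings give an optimal penalty of order $(\log n)/m$. It can vanish if and only if $n=2^{o(m)}$.

## 6 Conclusion

The linear growth of the noise in Nock's mechanism can be reduced to $\sqrt n$ under pure DP, and no further. Under approximate DP it can be removed, and the number of rados then constrains only the tails, through a Carleman sum.

The lower bounds concern masks and real-valued features. They do not cover mechanisms that inspect the sample, such as synthetic data. The mask of Theorem 3 is easy to sample, but Algorithm 1 uses infinitely many random coefficients and we claim no running time for it. Two quantitative questions remain: the exact joint dependence on all parameters, and the least root mean square noise for $n=\infty$, which we place between $d^{1/4}$ and $d^{1/2}$ for fixed $\varepsilon,\delta$.

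## Appendix: Proofs

The proofs follow the order of the statements. We use these standard facts.

- **Privacy** (Dwork and Roth, 2014). Laplace noise of scale $1/\varepsilon$ makes a vector of $\ell_1$ sensitivity $1$ $(\varepsilon,0)$-DP. For $\varepsilon<1$, Gaussian noise of standard deviation greater than $\sqrt{2\log(1.25/\delta)}/\varepsilon$ makes a vector of $\ell_2$ sensitivity $1$ $(\varepsilon,\delta)$-DP. Parameters add over independent releases and are preserved by post-processing. The Gaussian statement extends to countably many coordinates, since the DP inequality passes from cylinder sets to all measurable sets by the monotone class theorem.
- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). A real $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
- **Carleman's inequality.** For $x_k\ge0$, $\sum_{k\le N}(x_1\cdots x_k)^{1/k}\le e\sum_{k\le N}x_k$.

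We write $\mathbf 1_l$ for the $l$-th basis vector.

### A.1 Proof of Lemma 2

Let $z$ be a real random variable and $b$ an independent fair bit, with
$$\Pr[z+b\in\mathcal O]\le e^\varepsilon\Pr[z\in\mathcal O]+\delta\quad\text{for all }\mathcal O. \tag{3}$$
Then $\Pr[z+b\in\mathcal O]-\Pr[z\in\mathcal O]\le1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. Taking $\mathcal O=(t,\infty)$ gives
$$\Pr[t-1<z\le t]\le\eta:=2(\varepsilon+\delta).$$

If $\eta\le1/4$, the centred half-open interval of length $\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$ has mass at most $1/2$. Hence $\mathbb E|z|\ge1/(16\eta)$.

Otherwise, take $\mathcal O=\{|x|\ge1/2\}$ and $s=\Pr[z\in\mathcal O]$. Then (3) gives $(1-s)/2\le es+1/8$, so $s\ge1/9$ and $\mathbb E|z|\ge1/18$.

In both cases $\mathbb E|z|\ge c/(\varepsilon+\delta)$. By (1), every $z_{j1}$ satisfies (3), which proves the first claim.

For the second, let $\varepsilon_j$ be the least budget for which $z_{j1}$ satisfies (3) with $\delta=0$. Applying (1) to product sets gives $\sum_j\varepsilon_j\le\varepsilon$. So $N_1(Z)\ge\frac cn\sum_j1/\varepsilon_j\ge cn/\varepsilon$. ∎

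### A.2 Proof of Theorem 3

**Upper bound.** Write
$$z_j+b_jv=(u+v/2)+\big(w_j+(b_j-\tfrac12)v\big). \tag{4}$$
The first term is $(\varepsilon/2,0)$-DP in $v$.

Let $q$ be the density of $w_j$. The function $\log\cosh$ has first derivative in $[-1,1]$ and second derivative in $[0,1]$. Taylor's formula therefore gives
$$\frac{q(x\pm v/2)}{q(x)}=e^{\mp A-R_\pm},\qquad |A|\le\frac1{2\sigma},\qquad 0\le R_\pm\le\frac1{8\sigma^2}.$$
Since $1\le\cosh A\le e^{A^2/2}$, the density of the second term in (4) is within a factor $e^{1/(8\sigma^2)}$ of $q$. The $n$ second terms are thus jointly DP with budget $n/(4\sigma^2)=\varepsilon/2$. They are independent of $u$, so (1) holds. The two components have coordinate variances $8/\varepsilon^2$ and $\pi^2\sigma^2/4$.

**Lower bound.** We use group privacy, as in the packing arguments of Hardt and Talwar (2010). Keep only first coordinates, and let $s=N_2(Z)$, assumed finite. By Markov's inequality, $Z$ lies in $\mathcal O=\{x\in\mathbb R^n:\|x\|_2^2\le2ns^2\}$ with probability at least $1/2$.

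By (1), the law of $Z$ is at most $e^\varepsilon$ times that of $Z+(b_j)_j$. Convolving repeatedly gives
$$\tfrac12\le e^{k\varepsilon}\Pr[Z+Y\in\mathcal O],$$
where the $Y_j$ are independent $\mathrm{Binomial}(k,1/2)$ variables. Their atoms have mass at most $k^{-1/2}$, so for every real $z$,
$$\mathbb Ee^{-(z+Y_j)^2/(2s^2)}\le(1+\sqrt{2\pi}s)/\sqrt k.$$
Conditioning on $Z$, we get
$$\Pr[Z+Y\in\mathcal O]\le\big(e(1+\sqrt{2\pi}s)/\sqrt k\big)^n .$$
For $k=\lceil e^4(1+\sqrt{2\pi}s)^2\rceil$ this is at most $e^{-n}$, so $k\varepsilon\ge n-\log2\ge n/4$. Lemma 2 gives $s\ge c/\varepsilon\ge c$, hence $k\le Cs^2$. Therefore $s^2\ge cn/\varepsilon$ as well. ∎

### A.3 Proof of Lemma 4

**One factor.** Consider the even entire function
$$s(x)=\frac{6(x-\sin x)}{x^3}=3\int_0^1(1-t)^2\cos(tx)\,dt .$$
On the real line, $1-x^2/20\le s\le1$. For $|x|\ge2$ we have $3/x^2\le s\le9/x^2$. In particular $s>0$.

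The function $s$ is nonincreasing on $[0,\infty)$. Indeed, $-s'$ has the sign of $x-3\sin x/(2+\cos x)$, which vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$.

For $j\ge1$, let $h(t)=t^j(1-t)^2$. Then
$$|s^{(j)}(x)|\le3\Big|\int_0^1h(t)e^{itx}dt\Big|\le\tfrac14.$$
Moreover $h(0)=h(1)=h'(1)=0$, $|h'(0)|\le1$ and $\int_0^1|h''|\le4j+4$. Two integrations by parts give $|s^{(j)}(x)|\le3(4j+5)/x^2$. Use the first bound for $|x|\le2$ and the second elsewhere to obtain
$$|s^{(j)}|\le(4j+5)s\le9^js .$$

**The product.** Let $P(x)=\prod_{q\le K}s(x/a_q)^2$. Leibniz's rule gives
$$|P^{(j)}|\le\Big(18\sum_{q\le K}1/a_q\Big)^jP\le18^jP.$$
If $K=\infty$, the product converges locally uniformly on $\mathbb C$ because $\sum a_q^{-2}<\infty$. It is positive on $\mathbb R$, and the derivative bound passes to the limit.

**Moments.** Fix $k\le K$ and let $Q(x)=\prod_{k<q\le K}s(x/a_q)^2$, which is nonincreasing in $|x|$. Integrating over $[-a_1,a_1]$ gives
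$$\int P\ge2a_1(19/20)^{2k}Q(a_1).$$
For $|x|>3a_k$, bound one factor $s(x/a_1)$ by $(3a_1/x)^2$. Bound each of the other $2k-1$ factors outside $Q$ by $(3a_k/x)^2$. This gives $|x|^kP(x)\le Q(a_1)(3a_k)^k(3a_1/x)^2$, whose integral over $|x|>3a_k$ is at most $6a_1Q(a_1)(3a_k)^k$. Therefore
$$\frac{\int|x|^kP}{\int P}\le(3a_k)^k\big(1+3(20/19)^{2k}\big)\le(13a_k)^k .$$
Take $p_0(x)$ proportional to $P(x/18)$. ∎

### A.4 Proof of Lemma 5

**A representation.** Fix $x\in\mathbb R^d$, and set
$$\mu_{lk}=(-1)^kp_0^{(k)}(x_l/\sigma)/p_0(x_l/\sigma)\in[-1,1].$$
Draw independent angles $\phi_l\in[-\pi,\pi]$ with densities
$$\frac1{2\pi}\Big(1+2\sum_{k\ge1}4^{-k}\mu_{lk}\cos k\phi\Big)\ \ge\ \frac1{6\pi},$$
and put $\xi_l=(4/\sigma)e^{i\phi_l}$. Then $\xi\in\Delta$ and $\mathbb E\xi_l^k=\sigma^{-k}\mu_{lk}$. By independence and absolute convergence,
$$H(D)p(x)=p(x)\,\mathbb EH(\xi)\qquad\text{for all }H\in\mathcal A. \tag{5}$$
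In particular, $\mathbb EH(\xi)$ is real.

**Positivity.** The quantile function of $\phi_l$ is $6\pi$-Lipschitz, and the normal distribution function is $(2\pi)^{-1/2}$-Lipschitz. So $\xi$ can be realized as a $(32/\sigma)$-Lipschitz function of a standard Gaussian vector.

Let $W=G(\xi)-\mathbb EG(\xi)$ and $L=32c_1$. Gaussian concentration for the real and imaginary parts gives $\Pr[|W|>t]\le4e^{-t^2/(4L^2)}$. Hence, for $c_1$ small enough,
$$|\mathbb Ee^W-1|\le\mathbb Ee^{|W|}-1\le\int_0^\infty4e^{t-t^2/(4L^2)}dt<1 .$$
Both $\mathbb EG(\xi)$ and $\mathbb Ee^W$ are real. So $\mathbb Ee^{G(\xi)}=e^{\mathbb EG(\xi)}\,\mathbb Ee^W>0$, and (5) gives $e^G(D)p(x)>0$.

**Mass and marginals.** We may integrate term by term, and $\int p_0^{(k)}=0$ for $k\ge1$. The total mass is thus $e^{G(0)}=1$. The $l$-th marginal is the one-dimensional version of $e^G(D)p$, with $G$ restricted to the $l$-th axis. On that axis $|G|\le4c_1\le\log2$ within $\Delta$, so (5) in dimension one gives the factor $2$. ∎

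### A.5 Proof of Theorem 6

**Random tensors.** Let $T$ have order $k$, side at most $d$, and independent entries that are standard Gaussians or uniform signs. We claim that for $t\ge1$,
$$\Pr\big[\|T\|>9^k\sqrt{d+t}\big]\le e^{-kt}. \tag{6}$$
The complex unit sphere has a $1/2$-net with at most $5^{2d}$ points, and $\|T\|$ is at most $2^k$ times the maximum over $k$-tuples from the net. Each such value exceeds $y$ in modulus with probability at most $4e^{-y^2/4}$. A union bound with $y^2=20k(d+t)$ proves (6), since $2^k\sqrt{20k}\le9^k$.

Let $\mathcal G$ be the event tested in Step 3. By (6), $\Pr[\mathcal G^c]\le\sum_{k\ge2}\delta^{2k}\le\delta/500$.

**Step 3 is well defined.** On $\mathcal G$, the function $G$ is holomorphic on the Euclidean ball of radius $1/9$. The polydisc $\Delta$ lies in the ball of radius $\rho=4\sqrt d/\sigma$, and $\rho\le1/18$ for large $C_0$. Cauchy's estimates then give $G\in\mathcal A$. Its Lipschitz constant on $\Delta$ is at most
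$$\sum_{k\ge2}k\|T_k\|\rho^{k-1}\le C\tau\rho\sqrt{d+2\lambda}\le\frac{Cd\lambda}{\varepsilon\sigma}=\frac{C\sigma}{C_0^2}.$$
For large $C_0$ this is at most $c_1\sigma$, so Lemma 5 applies.

**Moments.** For $k\le K$, monotonicity and $\sum_{q\le k}1/a_q\le1$ give $a_k\ge k$. By Lemmas 4 and 5, each coordinate satisfies, before clipping,
$$(\mathbb E|z_{jl}|^k)^{1/k}\le2k/\varepsilon+C\sigma a_k\le C_2\kappa a_k$$
for an absolute constant $C_2$. Set $C_1=eC_2$. Clipping preserves these bounds and supplies the bounds for $k>K$. For finite $n$, Markov's inequality at order $K$ shows that clipping changes some coordinate with probability at most $nde^{-K}\le\delta/8$.

**Privacy.** Consider the auxiliary release
$$\big(u+v/2,\ (T_k+f_kv^{\otimes k})_{k\ge2}\big).$$
Its first part is $(\varepsilon/2,0)$-DP. By (2), its second part has $\ell_2$ sensitivity less than $1$. It is therefore $(\varepsilon/2,\delta/2)$-DP, by the choice of $\tau$. The second part determines the formal series $G'=G+F_v$.

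Post-process as follows. If $G'\in\mathcal A$ and $e^{G'}(D)p$ is a probability density, output $n$ independent draws from it, each shifted by $u+v/2$. Otherwise output zeros. This *ideal output* is $(\varepsilon,\delta/2)$-DP in $v$.

For $H\in\mathcal A$, the derivatives of $H(D)p$ of order $j$ are uniformly $O(\sigma^{-j})$. Its Taylor series thus converges to it everywhere. Consequently,
$$\text{translating }H(D)p\text{ by }y\text{ gives }(e^{y^\top\zeta}H)(D)p. \tag{7}$$
Also $F_v\in\mathcal A$, by (2) and $\sigma\ge4$.

Now condition on $u$ and the tensors, on the event $\mathcal G$. The vectors $w_j+(b_j-\frac12)v$ are independent, and by (7) their density is
$$\big(\cosh(v^\top\zeta/2)\,e^G\big)(D)p=e^{G+F_v}(D)p .$$
By (4), the unclipped release $(z_j+b_jv)_j$ has the same conditional law as the ideal output.

The actual and ideal outputs therefore differ in total variation by at most $\eta=\delta/500+\delta/8$. Hence (1) holds with additive term $\delta/2+(1+e^\varepsilon)\eta\le\delta$. ∎

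### A.6 Proof of Corollary 7

Condition on $u$ and the tensors, on the event $\mathcal G$. By (7), the released vectors are independent with density $e^\Lambda(D)p$, where
$$\Lambda(\zeta)=\Big(u+\tfrac12\sum_iv_i\Big)^{\!\top}\zeta+\sum_{k\ge2}\Big(\langle T_k,\zeta^{\otimes k}\rangle+f_k\sum_i(v_i^\top\zeta)^k\Big).$$
The infinite stream determines this density almost surely. Its Fourier transform equals $e^{\Lambda(it)}\hat p(t)$ near $0$, where $\hat p$ is known and nonzero. So the stream determines $\Lambda$.

Evaluate the degree-$k$ part of $\Lambda$ at $\theta$. Divide by $m/2$ if $k=1$, and by $mf_k$ if $k$ is even. For even $k$, the error bound follows from $\mathcal G$ and (2). For $k=1$, Markov's inequality at order $\lceil2\lambda\rceil$ gives $\|u\|_2\le C\lambda\sqrt d/\varepsilon$, except with probability $\delta^2$. Finally, $\delta^2+\delta/500\le\delta$. ∎

### A.7 Proof of Theorem 8

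It suffices to treat finite $n$. For $n<e^{100}$ both claims follow from Lemma 2, so assume $n\ge e^{100}$. We keep only first coordinates and write them as $z_j$.

**Claim.** Let $0<A_1\le A_2\le\dots\le\infty$ be deterministic, and put $M_k=A_1\cdots A_k$ and $M_0=1$. Suppose that, with probability greater than $1/2$,
$$\tfrac1n\textstyle\sum_j|z_j|^k\le M_k\quad\text{for all }k. \tag{8}$$
Then $\sum_{k\le\log n}1/A_k\le C$.

The Claim implies the theorem. The averaged moments $m_k=\frac1n\sum_j\mathbb E|z_j|^k$ are positive and log-convex. So $A_k=4m_k/m_{k-1}$ is nondecreasing, where we set $A_k=\infty$ if $m_k=\infty$. Since $M_k=4^km_k$, (8) fails with probability at most $\sum_k4^{-k}=1/3$. Carleman's inequality then gives
$$\sum_{k\le\log n}m_k^{-1/k}\le4e\sum_{k\le\log n}1/A_k\le C.$$
For the second assertion, take every $A_k$ equal to $3\,\mathbb E\max_j|z_j|$.

We now prove the Claim, assuming $A_1<\infty$.

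**Step 1: choosing an order.** Let $L_0=\lfloor(\log n)/100\rfloor$. Choose $L\in\{1,\dots,L_0\}$ to maximize $L^2/A_L$, and put $J=\lceil L/2\rceil$. Then
$$A_L/A_q\le L^2/q^2\qquad(q\le L_0). \tag{9}$$
It follows that $\sum_{L<q\le L_0}1/A_q\le L/A_L\le\sum_{q\le L}1/A_q$. By monotonicity,
$$\sum_{q\le\log n}\frac1{A_q}\le200\sum_{q\le L_0}\frac1{A_q}\le800\sum_{q\le J}\frac1{A_q}.$$
It remains to show that the last sum is at most $e\pi$.

**Step 2: privacy removes high frequencies.** Let $f(t)=\frac1n\sum_je^{itz_j}$. For $t\ge\pi$, the vector $v=(\pi/t)\mathbf 1_1$ lies in $\mathcal B$. With this $v$, the same statistic computed on the release equals
$$\frac1n\sum_j(-1)^{b_j}e^{itz_j}.$$
Its mean squared modulus is $1/n$, so its modulus exceeds $\eta=n^{-1/4}$ with probability at most $n^{-1/2}$. Comparing $v$ with $0$ in (1) gives
$$\Pr[|f(t)|>\eta]\le e\,n^{-1/2}+\tfrac18\le\tfrac14 .$$

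Put $\gamma=e^{-14}$ and $h=\gamma L/A_L$. Consider the $2L$ points $\pi+hs$ with $s\in\{\frac1{2L},\frac2{2L},\dots,1\}$. By Markov's inequality, with probability at least $1/2$ we have $|f|\le\eta$ at $L$ or more of them.

Fix an outcome for which this and (8) both hold. Let $s_1<\dots<s_L$ index $L$ such points. By (8), $|f^{(k)}|\le M_k$ on $\mathbb R$ for $k\le L$.

**Step 3: many derivatives are small at $\pi$.** Let $P$ be the Taylor polynomial of degree $L-1$ of $s\mapsto f(\pi+hs)$ at $0$. Then $|P(s_i)|\le\eta+M_Lh^L/L!$.

The absolute values of the coefficients of the $i$-th Lagrange basis polynomial sum to at most
$$\frac{2^{L-1}(2L)^{L-1}}{(i-1)!\,(L-i)!}.$$
These bounds add up to $(8L)^{L-1}/(L-1)!\le(8e)^L$. Reading off the $k$-th coefficient of $P$ gives
$$\frac{|f^{(k)}(\pi)|}{M_k}\le(8e)^L\Big(\eta\,\frac{k!}{h^kM_k}+\frac{M_Lh^{L-k}k!}{M_kL!}\Big).$$

Let $0\le k<J$, so that $L-k\ge L/2$. By (9),
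$$\frac{k!}{h^kM_k}=\frac{k!}{(\gamma L)^k}\prod_{q\le k}\frac{A_L}{A_q}\le\frac{L^k}{\gamma^kk!}\le e^{15L}.$$
Also,
$$\frac{M_Lh^{L-k}k!}{M_kL!}\le\frac{(\gamma L)^{L-k}}{(L-k)!}\le\gamma^{L/2}e^L=e^{-6L}.$$
Since $\eta\le e^{-25L}$ and $16e<e^4$, we conclude that
$$|f^{(k)}(\pi)|\le e^{-J}M_k\qquad(0\le k<J). \tag{10}$$

**Step 4: Bang's argument.** Define the Lipschitz function
$$\Psi(t)=\max\Big\{e^{-J},\ \max_{0\le k<J}\frac{|f^{(k)}(t)|}{e^kM_k}\Big\}.$$
We have $\Psi(0)=1$, and $\Psi(\pi)=e^{-J}$ by (10). Moreover $|f^{(k)}|\le e^kM_k\Psi$ for all $k\le J$, where the case $k=J$ uses $\Psi\ge e^{-J}$.

Let $1\le q\le J$. The $k$-th term of the inner maximum never exceeds $e^{-k}$. So wherever $\Psi>e^{-q}$, the maximum is attained only at indices $k<q$. At almost every such point, for an index $k$ attaining it,
$$|\Psi'|\le\frac{|f^{(k+1)}|}{e^kM_k}\le eA_{k+1}\Psi\le eA_q\Psi .$$
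Thus $\log\Psi$ needs an interval of length at least $1/(eA_q)$ to descend from $1-q$ to $-q$. These $J$ descents occupy disjoint open subintervals of $[0,\pi]$. Therefore $\sum_{q\le J}1/A_q\le e\pi$. ∎

### A.8 Proof of Theorem 10

We run a reconstruction attack in the style of Dinur and Nissim (2003) on the cumulants of order $k$. Assume $N_k(Z)<\infty$.

**The sample.** Choose disjoint blocks $I_1,\dots,I_k$ of $d'=\lfloor d/k\rfloor\ge d/(2k)$ coordinates each. Let $S$ be a tensor of independent uniform signs, indexed by $\iota\in I_1\times\dots\times I_k$. The sample has one edge vector per index:
$$v_\iota=(S_\iota\mathbf 1_{\iota_1}+\mathbf 1_{\iota_2}+\dots+\mathbf 1_{\iota_k})/k .$$

For a law $\nu$ on $\mathbb R^d$, let $\Gamma(\nu)$ be the tensor of joint cumulants of $(x_{\iota_1},\dots,x_{\iota_k})$. It is additive under convolution. The law $\mu_S$ of a rado has $\Gamma(\mu_S)=gS$, where $g=f_kk!/k^k$. By (2), $|g|\ge C^{-k}$.

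**Cumulants of the noise.** Let $\|\cdot\|_*$ be the norm on real tensors dual to $\|\cdot\|$. The moment–cumulant formula expresses $\Gamma(\nu)$ as a sum over partitions of $\{1,\dots,k\}$. Its coefficients have total absolute value at most $k^k$. Each term is the expectation of a rank-one tensor, built from one independent draw of $\nu$ per part. Hölder's inequality gives
$$\|\Gamma(\nu)\|_*\le k^k\int\|x\|_2^k\,d\nu. \tag{11}$$

Let $\nu_r$ and $\mu_r$ be the empirical laws of the first $r$ noise vectors and the first $r$ released vectors. Then $\mathbb E\int\|x\|_2^k\,d\nu_r\le d^{k/2}N_k(Z)^k$.

A moment of order at most $k$ of $\mu_r-\mu_S*\nu_r$ is a fixed linear combination of terms
$$\frac1r\sum_{j\le r}z_j^\alpha\big(\boldsymbol\pi_j^{\alpha'}-\mathbb E[\boldsymbol\pi_j^{\alpha'}\mid S]\big),\qquad|\alpha|\le k-1 .$$
Given $Z$ and $S$, each term is centred. Up to a factor independent of $r$, its variance is at most
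$$r^{-2}\sum_{j\le r}(1+\|z_j\|_2)^{2k-2}\le r^{-2/k}\Big(\frac1r\sum_{j\le r}(1+\|z_j\|_2)^k\Big)^{2-2/k},$$
which tends to $0$ in probability. Cumulants are polynomials in the moments, and these moments are bounded in probability. So $\Gamma(\mu_r)-gS-\Gamma(\nu_r)\to0$ in probability.

**The attack.** Let $Y=\Gamma(\mu_r)/g$. By (11), Markov's inequality and (6), for large $r$ the following both hold with probability at least $0.97$:
$$\|Y-S\|_*\le(Ck)^kd^{k/2}N_k(Z)^k,\qquad\|S\|\le C^k\sqrt d .$$
The attacker outputs a sign tensor $S'$ minimizing $\|Y-S'\|_*$. Its number of errors is
$$\tfrac12\langle S-S',S\rangle\le\|Y-S\|_*\,\|S\|.$$

Privacy forces each sign to be wrong with probability at least $(1-\delta)/(1+e^\varepsilon)>0.23$. So with probability at least $0.13$, there are at least $(d')^k/10$ errors. This event meets the previous one, which gives
$$\tfrac1{10}\big(d/(2k)\big)^k\le(Ck)^kd^{(k+1)/2}N_k(Z)^k .$$
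Taking $k$-th roots completes the proof. ∎

### A.9 Proof of Theorem 11

Run Algorithm 1 with $a_k=K$ for all $k$. Step 4 bounds every coordinate by $C_1\kappa K$, which gives both upper bounds. The lower bound on $\mathbb E\,\omega(Z)$ is part of Theorem 8.

For the last bound, let $\Omega=\max\{\Omega_Z(\theta),\Omega_Z(-\theta)\}\ge0$. We may assume $\Omega<\infty$ and $n\ge2$. As $v$ ranges over $\mathcal B$, the number $\theta^\top v/\|\theta\|_\infty$ ranges over $[-1,1]$. Hence $(\theta^\top z_j/\|\theta\|_\infty)_j$ is a one-dimensional mask.

Let $X=|\theta^\top z_j|$ for a uniformly random $j$. Then $\mathbb Ee^X\le e^{\Omega+1}$, so $\Pr[X>\Omega+1+t]\le e^{-t}$. It follows that $(\mathbb EX^k)^{1/k}\le\Omega+1+k$. Theorem 8 now gives
$$\frac C{\|\theta\|_\infty}\ge\sum_{k\le\log n}\frac1{\Omega+1+k}\ge\log\frac{\log n}{\Omega+2},$$
which rearranges to the stated bound. ∎
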